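# Improving on the energy method for plane shear flows via averaged functions of integrals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the three-dimensional Navier–Stokes equations between two no-slip plates, using auxiliary functionals obtained by averaging a function of finitely many integrals over horizontal translations. We prove two results for Leray–Hopf solutions. First, every nonconstant unidirectional shear flow with an $H^1$ profile remains globally exponentially stable on an interval of Reynolds numbers above its energy stability limit. The same interval works for all horizontal periods and for finite-energy perturbations in the infinite channel. Second, for horizontally periodic plane Couette flow, the optimal background-method bound on the mean dissipation in excess of the laminar value can be multiplied by a constant $\theta<1$ that is independent of the periods and of the Reynolds number. In particular, the asymptotic constant in the Busse–Doering–Constantin bound is not sharp. The proofs use compactness, and neither gain is given numerically.

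## 1. Introduction

Most rigorous statements about viscous shear flows with arbitrary initial data come from a quadratic Lyapunov functional. The energy of a perturbation to a laminar flow decays monotonically when the Reynolds number $R$ is below a threshold $R_E$, which proves global stability (Orr, 1907; Serrin, 1959; Joseph, 1966; Busse, 1972). Above $R_E$, the energy of the deviation from a *background profile* bounds the mean dissipation rate (Hopf, 1941; Doering and Constantin, 1992; Nicodemus et al., 1997). This *background method* is equivalent to the variational approach of Busse (1970), as shown by Kerswell (1998). Its optimal bound for plane Couette flow was computed by Plasting and Kerswell (2003).

Neither argument uses the way in which fluctuations interact with each other, so one expects more general functionals to do better. Goulart and Chernyshenko (2012) proposed polynomials in the energy and in finitely many mode amplitudes. They showed, under technical conditions, that on a bounded domain these improve on the energy method if the flow does remain globally stable beyond the energy limit. Fuentes et al. (2022) computed such functionals for two-dimensional Couette flow with given periods; see also Darrow et al. (2026). For three-dimensional Couette flow, Kaiser et al. (2005) went beyond $R_E$ with a generalized energy, but only for perturbations of limited size.

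The functionals of Goulart and Chernyshenko are *polynomials of integrals*. Fantuzzi (2022) showed how inequalities for this class can be verified by semidefinite programming, and pointed out that the right structure for auxiliary functionals of PDEs is unclear. Large domains make this issue acute, because a perturbation can be nearly linear in one region and strongly nonlinear in another. Large Reynolds numbers do the same, since any fixed box is then very wide compared to the boundary layers. To our knowledge, it has remained open whether the energy limit can be exceeded uniformly in the size of the domain, and whether the background bound can be lowered by a fixed factor as $R\to\infty$.

Here we answer both questions affirmatively, using functionals of the form

$$
\mathcal V(v)=(\text{a quadratic energy})+\int F\big(\xi_1(\tau_xv),\ldots,\xi_N(\tau_xv)\big)\,dx. \tag{1}
$$

The $\xi_j$ are linear integral functionals, $\tau_x$ is a horizontal translation, and $F$ is a smooth function with bounded gradient. The mechanism is as follows. A flow that saturates an energy estimate solves a linear elliptic system and has bounded horizontal wavenumbers. We show that the no-slip condition forces the nonlinearity to double the largest wavenumber of such a field. We then convert this fact into a local differential inequality, which can be averaged over a domain of any size.

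Several ingredients have precedents. Extreme wavevectors were used to classify Euler flows with finitely many Fourier modes by Elgindi et al. (2017) and Kishimoto and Yoneda (2022). Our version for continuous spectra resembles Titchmarsh's convolution theorem. Successive corrections to a weak Lyapunov function are the basis of Matrosov's method (Malisoff and Mazenc, 2009) and of hypocoercivity (Shizuta and Kawashima, 1985; Villani, 2009).

## 2. Two problems for plane shear flows

Let $\mathbb X$ be a product of two factors, each either $\mathbb R$ or a circle of arbitrary length. If $\mathbb X$ is compact, we normalize its measure to one and write $\langle v\rangle_{\mathbb X}$ for the horizontal mean. Otherwise, we set $\langle v\rangle_{\mathbb X}=0$. Points of the channel $\mathbb X\times(0,h)$ are written $(x,z)$, and $\|\cdot\|_2$ is the $L^2$ norm on the channel. For functions of $z$ alone, $\|\cdot\|$ is the norm of $L^2(0,h)$.

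Given a real $\phi\in L^2(0,h)$, define

$$
Q_\phi(v)=\int_{\mathbb X}\int_0^h \big(|\nabla v|^2+\phi\, v_1v_3\big)\,dz\,dx
$$

on divergence-free fields that vanish at the walls. For a wavevector $k\in\mathbb R^2\setminus\{0\}$, let $H_k$ be the space of profiles $g\in H_0^1(0,h;\mathbb C^3)$ with $ik_1g_1+ik_2g_2+g_3'=0$. The Fourier transform in $x$ decomposes $Q_\phi$ into the forms

$$
Q_{\phi,k}(g)=\|g\|_k^2+\int_0^h\phi\operatorname{Re}(g_1\bar g_3)\,dz,
\qquad \|g\|_k^2=\|g'\|^2+|k|^2\|g\|^2,
$$

together with the nonnegative term $\|\partial_z\langle v\rangle_{\mathbb X}\|^2$. Since $\sup|g|^2\le |k|^{-1}\|g\|_k^2$,

$$
\big|Q_{\phi,k}(g)-\|g\|_k^2\big|\le\|\phi\|\,|k|^{-3/2}\|g\|_k^2. \tag{2}
$$

We call $\phi$ *admissible* if $Q_{\phi,k}\geq0$ for all $k\ne0$. Then $Q_\phi\ge0$ for every $\mathbb X$.

### 2.1 Global stability

Take $h=1$ and unit viscosity, and let $U\in H^1(0,1)$ be nonconstant. Perturbations of the flow $RU(z)e_1$, which is maintained by moving walls or a body force, satisfy

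$$
\begin{gathered}
\partial_tv+v\cdot\nabla v+R(U\partial_1v+U'v_3e_1)+\nabla p=\Delta v,\\
\nabla\cdot v=0,\qquad v|_{z=0,1}=0.
\end{gathered} \tag{3}
$$

A *Leray–Hopf solution* is a divergence-free field that is weakly continuous in $L^2$, lies in $L^2_{\rm loc}([0,\infty);H_0^1)$, satisfies (3) against divergence-free $H_0^1$ test fields, and obeys

$$
\tfrac12\|v(t)\|_2^2+\int_s^tQ_{RU'}(v)\,dt'\le\tfrac12\|v(s)\|_2^2 \tag{4}
$$

for $s=0$, for almost every $s>0$, and for all $t\ge s$. The *energy limit* $R_E$ is the largest $R$ for which $RU'$ is admissible. It is positive by the Poincaré inequality. It is finite because one can test with the rolls

$$
g=(\pm\chi,\ id\chi',\ \chi),\qquad k=(0,1/d), \tag{5}
$$

where $d>0$ and $\chi\in C_c^\infty(0,h)$ is real.

**Theorem 1.** *For every nonconstant $U\in H^1(0,1)$ there exist $R_*>R_E$ and $c>0$, depending only on $U$, with the following property. For every $\mathbb X$ and every $0\le R\le R_*$, all Leray–Hopf solutions of (3) satisfy*

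$$
\|v(t)\|_2^2\le3e^{-ct}\|v(0)\|_2^2,\qquad
c\int_0^\infty\|\nabla v\|_2^2\,dt\le\|v(0)\|_2^2.
$$

*For $R_E\le R\le R_*$, there is a Lyapunov functional of the form (1) in which $F$ and the $\xi_j$ do not depend on $\mathbb X$ or $R$.*

### 2.2 Mean dissipation

Now let $U(z)=z$ and let $\mathbb X$ be compact. We use the Navier–Stokes scaling to make the gap $h=R$, the viscosity one, and the velocity of the upper wall $e_1$. The total velocity is $u=(z/R)e_1+v$, and (4) holds with the form $Q_{1/R}$. The usual nondimensional dissipation coefficient is

$$
\limsup_{T\to\infty}\frac1T\int_0^T\|\nabla u\|_2^2\,dt=\frac1R+D(v),
\qquad
D(v):=\limsup_{T\to\infty}\frac1T\int_0^T\|\nabla v\|_2^2\,dt.
$$

For $\zeta\in H_0^1(0,R)$, testing the equation with $\zeta e_1$ gives

$$
\frac d{dt}\iint\zeta v_1=\iint\zeta'(v_1v_3-\partial_zv_1). \tag{6}
$$

Given an admissible $\phi$, put $m=\int_0^R\phi$ and $\tilde\phi=\phi-m/R$, and suppose that $m>1$. Take $\zeta'=\tilde\phi$ and $V=\frac m2\|v\|_2^2-\iint\zeta v_1$. Combining (4) with (6), and completing the square in $\partial_z\langle v_1\rangle_{\mathbb X}$, yields the time-integrated form of

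$$
\frac{dV}{dt}+(m-1)\|\nabla v\|_2^2+Q_\phi(v-\langle v\rangle_{\mathbb X})\le\tfrac14\|\tilde\phi\|^2. \tag{7}
$$

Since $V$ is bounded below,

$$
D(v)\le\beta(R):=\inf\left\{\frac{\|\tilde\phi\|^2}{4(m-1)}:\ \phi\text{ admissible},\ m>1\right\}. \tag{8}
$$

This is the optimal background bound, with the spectral constraint imposed at all wavevectors. In the customary variables, the background shear is $\phi/m$ and the balance parameter is $m/(m-1)$.

**Theorem 2.** *There is an absolute constant $\theta<1$ such that*

$$
D(v)\le\theta\,\beta(R)
$$

*for every $R>0$, every pair of horizontal periods, and every Leray–Hopf solution of plane Couette flow.*

We will see that $\beta(R)$ stays between two positive constants as $R\to\infty$. Theorem 2 therefore lowers the leading term of the bound on the total dissipation.

*Remark 3.* We obtain no numerical lower bound on $R_*-R_E$ or $1-\theta$, and we do not change the scaling of the dissipation bound with $R$. The functions $F$ that we construct are not polynomials.

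## 3. Rigidity of marginal fields

This section contains the time-independent part of the argument. We treat fields that are close to a single mode in §3.1 and general fields in §3.2.

Fix $h\in(0,\infty]$ and $\phi\in L^2(0,h)$. The case $h=\infty$ will describe a boundary layer. The Euler–Lagrange system of $Q_\phi$ is

$$
\Delta w=\tfrac12\phi\,(w_3,0,w_1)+\nabla q,\qquad\nabla\cdot w=0. \tag{9}
$$

Set $\mathcal B(v,w)=\nabla\times(v\cdot\nabla w)$. At fixed $x$ and for finite $L$, its $H^{-1}(0,L)$ norm is bounded bilinearly by the $H^1(0,L)$ norms of $v$, $w$ and their first two horizontal derivatives.

### 3.1 A marginal mode interacts with itself

**Lemma 4.** *For each $k\ne0$ there are finite constants $C$ and $L\le h$ such that every smooth map $w:\mathbb R^2\to H_0^1(0,h;\mathbb C^3)$ solving (9) satisfies, at every $x$,*

$$
\|w\|_{H^1}^2\le C\|\mathcal B(w,w)\|_{H^{-1}(0,L)}
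+C\sum_{1\le|\gamma|\le4}\|(\partial_x-ik)^\gamma w\|_{H^1}^2. \tag{10}
$$

*Proof.* Suppose not. After translating and normalizing, we obtain solutions $w^n$ whose profiles $g^n=w^n(0)$ have unit $H^1$ norm and satisfy

$$
\partial_x^\gamma w^n(0)=(ik)^\gamma g^n+o(1)\quad\text{in }H^1,\qquad|\gamma|\le4.
$$

Moreover, $\mathcal B(w^n,w^n)(0)\to0$ in distributions on $(0,h)$.

Eliminating $q$ from (9) gives, with $\eta=\partial_1w_2-\partial_2w_1$,

$$
\Delta\eta=-\tfrac12\phi\,\partial_2w_3,\qquad
\Delta^2w_3=\tfrac12\phi\,\Delta_xw_1-\tfrac12\partial_z(\phi\,\partial_1w_3).
$$

Let $\eta_n\in H_0^1$ and $f_n\in H_0^2$ be the values of $\eta$ and $w_3$ for $w^n$ at $x=0$. The extra regularity and boundary condition for $f_n$ come from incompressibility. Then

$$
\begin{aligned}
(\partial_z^2-|k|^2)\eta_n&=-\tfrac i2k_2\phi g_3^n+o(1)&&\text{in }H^{-1},\\
(\partial_z^2-|k|^2)^2f_n&=-\tfrac12|k|^2\phi g_1^n-\tfrac i2k_1(\phi g_3^n)'+o(1)&&\text{in }H^{-2}.
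\end{aligned}
$$

The operators on the left are isomorphisms $H_0^1\to H^{-1}$ and $H_0^2\to H^{-2}$. Multiplication by $\phi\in L^2$ is compact from $H^1$ to $L^2$, even if $h=\infty$. Along a subsequence, therefore, $\eta_n\to\eta$ in $H_0^1$ and $f_n\to f$ in $H_0^2$.

Up to $o(1)$, the horizontal components of $g^n$ are fixed linear combinations of $\eta_n$ and $f_n'$. Hence $g^n$ converges in $H^1$ to a nonzero $g\in H_k$ with $g_3=f$.

The field $w=e^{ik\cdot x}g$ satisfies

$$
w\cdot\nabla w=e^{2ik\cdot x}(fg'-f'g),
$$

and the curl of this expression vanishes. Its third component is zero, so $fg'-f'g$ is independent of $z$. Taking the component along $k$ shows that $ff''-(f')^2$ is constant. The constant is zero, because $f(0)=f'(0)=0$ implies that its mean over $(0,\varepsilon)$ tends to zero with $\varepsilon$.

Thus $(f'/f)'=0$ wherever $f\ne0$, and $f$ is an exponential on each component of $\{f\neq0\}$. An exponential cannot vanish at the left endpoint of such a component, so $f=0$. It follows that $\eta''=|k|^2\eta$, so $\eta=0$ and $g=0$. This is a contradiction. $\square$

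### 3.2 Halving the spectrum

Let $\rho(x)=\pi^{-1}(1+|x|^2)^{-2}$, which has integral one. Let $\mathcal H$ be the Hilbert space of real divergence-free fields on $\mathbb R^2\times(0,h)$ that vanish at $z=0$, are constant on $z=h$ if $h<\infty$, and satisfy

$$
\|v\|_\rho^2:=\int_{\mathbb R^2}\int_0^h\rho\,|\nabla v|^2\,dz\,dx<\infty.
$$

We regard fields on $\mathbb X\times(0,h)$ as periodic fields on $\mathbb R^2\times(0,h)$ in the appropriate directions. With $\tau_xv=v(x+\cdot,\cdot)$, we then have

$$
\int_{\mathbb X}\|\tau_xv\|_\rho^2\,dx=\|\nabla v\|_2^2. \tag{11}
$$

The *spectrum* of a field is the support of its distributional Fourier transform in $x$. Let $\mathcal T$ consist of the smooth real divergence-free fields that are Schwartz in $x$ and compactly supported in $0<z<h$. Let $\mathcal T_0\subset\mathcal T$ consist of those whose spectrum is compact and avoids the origin. For $\psi\in\mathcal T$, define

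$$
\begin{gathered}
\xi_\psi(v)=\int v\cdot\psi,\qquad b_\psi(v)=\int v\cdot(v\cdot\nabla\psi),\\
r_\psi(v)=\int\nabla v:\nabla\psi+\tfrac12\phi\,(v_1\psi_3+v_3\psi_1),
\end{gathered}
$$

with all integrals taken over $\mathbb R^2\times(0,h)$.

**Lemma 5.** *Let $v\in\mathcal H$ have spectrum in $\{|k|\le K\}$, where $K>0$. Suppose that $r_\psi(v)=0$ for all $\psi\in\mathcal T_0$, and that $b_\psi(v)=0$ for all $\psi\in\mathcal T_0$ with spectrum in $\{|k|>K\}$. Then the spectrum of $v$ lies in $\{|k|\le K/2\}$.*

*Proof.* Suppose that the largest modulus on the spectrum is $\kappa>K/2$. Let it be attained at $k_0$, and put $e=k_0/\kappa$.

We use the following form of the Paley–Wiener theorem. Let $G\in L^p(\rho\,dx)$, with $p=1$ or $2$, take values in a Hilbert space and have compact spectrum. Then $G$ is entire, and $G_s(x)=G(x-ise)$ is obtained from it by the Fourier multiplier $\exp(s\,e\cdot k)$. The spectrum lies in $\{e\cdot k\le a\}$ if and only if

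$$
\|G_s\|_{L^p(\rho)}=O(\exp(a's))\quad\text{as }s\to+\infty,\ \text{for every }a'>a. \tag{12}
$$

To obtain (12), cut the multiplier off near the spectrum. Convolution with a kernel $J$ has norm at most $C\int(1+|x|)^4|J|$ on $L^p(\rho)$, which gives the estimate. For the converse, pair $\hat G=\exp(-s\,e\cdot k)\hat G_s$ with a test function supported in $\{e\cdot k>a\}$ and let $s\to\infty$.

Choose a smooth $\chi$ equal to one on the unit disc and supported in the disc of radius two. For $0<r<\min(1,\kappa/4)$, define $w$ by

$$
\hat w=\chi\big((k-k_0)/r\big)\hat v.
$$

The multiplier vanishes near zero, so $w$ is also the convolution of $\nabla_xv$ with a Schwartz kernel. Consequently, each $w_s$ and all its horizontal derivatives belong to $L^2(\rho;H_0^1(0,h))$. The first hypothesis implies that $w_s$ solves (9).

Apply (10) to $w_s$ with $k=k_0$, and integrate against $\rho(rx)$. On $w_s$, the operator $(\partial_x-ik_0)^\gamma$ agrees with the multiplier $(i(k-k_0))^\gamma\chi((k-k_0)/2r)$. By scaling, its norm for this weight is at most $Cr^{|\gamma|}$, with $C$ independent of $r$. Fix $r$ so small that the last term in (10) can be absorbed. Since $\rho(rx)$ is comparable to $\rho(x)$, we obtain

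$$
\int\rho\,\|w_s\|_{H^1}^2\,dx\le C\int\rho\,\|\mathcal B(w,w)_s\|_{H^{-1}(0,L)}\,dx \tag{13}
$$

with $C$ independent of $s$.

The second hypothesis says that $\mathcal B(v,v)$ has spectrum in $\{|k|\le K\}$. On the spectrum of $v-w$ we have $|k|\le\kappa$ and $|k-k_0|\ge r$, hence $e\cdot k\le\kappa-r^2/(2\kappa)$. Therefore

$$
\mathcal B(w,w)=\mathcal B(v,v)-\mathcal B(v-w,v)-\mathcal B(w,v-w)
$$

has spectrum in $\{e\cdot k\le2a\}$, where $2a=\max\{K,\,2\kappa-r^2/(2\kappa)\}<2\kappa$. By (12) and (13), the spectrum of $w$ lies in $\{e\cdot k\le a\}$. This is impossible, since it contains $k_0$. $\square$

## 4. Construction of correctors

We now build the integrand in (1). Local amplitudes bounded away from zero are treated in §4.1, the resulting errors are estimated in §4.2, and small amplitudes are treated in §4.3.

### 4.1 Exploiting the nonlinearity

In addition to $h$ and $\phi$, fix $K>0$ and a bounded profile $U_0(z)$. A Navier–Stokes perturbation of $U_0e_1$ satisfies

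$$
\frac d{dt}\xi_\psi=\lambda_\psi+b_\psi,\qquad
\lambda_\psi(v):=\int v\cdot\Delta\psi+U_0\,(v\cdot\partial_1\psi+v\cdot\nabla\psi_1).
$$

A *corrector* is a functional $W=F(\xi_{\psi_1},\ldots,\xi_{\psi_N})$, where $\psi_j\in\mathcal T$ and $F$ is smooth, with $F(0)=0$ and $|\nabla F(\xi)|\le C\min(1,|\xi|)$. Its derivative along solutions is

$$
\dot W=\sum_j\partial_jF\,(\lambda_{\psi_j}+b_{\psi_j}).
$$

This expression is defined on all of $\mathcal H$, and $|\dot W|\le C\|v\|_\rho^2$. Along a Leray–Hopf solution, the chain rule for $W(\tau_xv)$ may therefore be integrated in both $x$ and $t$.

A *residual* is a functional of one of two kinds: $r_\psi$ with $\psi\in\mathcal T_0$, or $\xi_\psi$ where $\psi\in\mathcal T_0$ has spectrum in $\{|k|>K\}$.

An *observable* is a function $f:\mathcal H\to[0,\infty)$ that is homogeneous of degree two and weakly continuous on bounded sets. We say that $f$ is *controlled* if, for all $\varepsilon,\delta>0$, there are a corrector $W$ and finitely many residuals $\ell_j$ such that

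$$
\mathbf 1_{\{\|v\|_\rho\ge\delta\}}f(v)+\dot W(v)\le\sum_j\ell_j(v)^2+\varepsilon\|v\|_\rho^2
\qquad\forall v\in\mathcal H. \tag{14}
$$

**Proposition 6.** *Every observable that vanishes on all $x$-independent fields in $\mathcal H$ is controlled.*

The proof uses two lemmas. Sums and positive multiples of controlled observables are controlled. Let $Z$ be the set of fields on which all controlled observables vanish.

**Lemma 7.** *An observable $f$ that vanishes on $Z$ is controlled.*

*Proof.* The set $\{\|v\|_\rho\le1,\ f(v)\ge\varepsilon\}$ is weakly compact and does not meet $Z$. Some finite sum $f_\varepsilon$ of controlled observables is therefore bounded below on it by a positive constant. By homogeneity, $f\le Cf_\varepsilon+\varepsilon\|v\|_\rho^2$ on $\mathcal H$. Now apply (14) to $Cf_\varepsilon$. $\square$

**Lemma 8.** *Let $\psi\in\mathcal T$. If $\xi_\psi^2+\lambda_\psi^2$ is controlled, then so is $|b_\psi|$.*

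*Proof.* The functionals $\xi_{\psi'}$ with $\psi'\in\mathcal T$ separate points of $\mathcal H$. Indeed, a field annihilated by all of them is curl-free and divergence-free. So is its extension by zero to $z<0$, which is then harmonic and vanishes identically. These functionals are thus dense in $\mathcal H^*$.

Choose a sequence $\psi_n\in\mathcal T$ whose functionals $\xi_n=\xi_{\psi_n}$ have dense span, with $\psi_1$ a positive multiple of $\psi$. Scale it so that

$$
|\xi_n|,\ |\lambda_n|\le2^{-n}\|v\|_\rho,\qquad|b_n|\le2^{-n}\|v\|_\rho^2.
$$

By Rellich's theorem and the decay of $\psi_n$, each $b_n$ is a compact quadratic form. In particular, $|b_n|$ is an observable, and $b_n$ is a norm limit of quadratic forms in finitely many $\xi_j$.

Fix $\varepsilon,\delta>0$. Choose a quadratic form $q$ in $\xi_1,\ldots,\xi_{N_0}$ such that $|b_1-q|\le\varepsilon\|v\|_\rho^2$. Write $\xi=(\xi_1,\ldots,\xi_N)$, where $N\ge N_0$ will be fixed shortly. Then $|\xi|\le\|v\|_\rho$ and $|q|\le C_0|\xi|^2$.

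Choose $\delta'>0$ with $4C_0\delta'^2\le\varepsilon\delta^2$. Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to zero on $[0,1]$ and to one on $[2,\infty)$. Define

$$
G(\xi)=\chi\!\left(\frac{|\xi|}{\delta'}\right)\frac{q}{\sqrt{q^2+\varepsilon^2|\xi|^4}},
\qquad W=-\xi_1G(\xi).
$$

We have $|G|\le1$ and $|\nabla G|\le C_1/|\xi|$, so $W$ is a corrector. The constant $C_1$ does not depend on $N$. By approximating finitely many $b_n$ and bounding the tail, we can therefore fix $N$ so large that

$$
\sum_{n\ge1}|b_n|\le\frac{\varepsilon}{C_1}\|v\|_\rho^2+C_2|\xi|^2. \tag{15}
$$

Differentiation gives

$$
\dot W=-Gb_1-G\lambda_1-\xi_1\sum_{n\le N}\partial_nG\,(\lambda_n+b_n). \tag{16}
$$

We always have $Gq\ge0$. If $|\xi|\ge2\delta'$, then $Gq\ge|q|-\varepsilon|\xi|^2$. If $|\xi|\le2\delta'$ and $\|v\|_\rho\ge\delta$, then $|q|\le\varepsilon\|v\|_\rho^2$. In all cases,

$$
\mathbf 1_{\{\|v\|_\rho\ge\delta\}}|b_1|-Gb_1\le3\varepsilon\|v\|_\rho^2.
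$$

The other terms in (16) vanish unless $\|v\|_\rho\ge|\xi|\ge\delta'$. In that case, (15) bounds them by

$$
\begin{aligned}
|\lambda_1|+C_1\frac{|\xi_1|}{|\xi|}\Big(\|v\|_\rho+\frac\varepsilon{C_1}\|v\|_\rho^2+C_2|\xi|^2\Big)
&\le\varepsilon\|v\|_\rho^2+C_3(|\lambda_1|+|\xi_1|)\|v\|_\rho\\
&\le2\varepsilon\|v\|_\rho^2+C_4(\lambda_1^2+\xi_1^2).
\end{aligned}
$$

Finally, add (14) for $C_4(\lambda_1^2+\xi_1^2)$ with parameters $\varepsilon$ and $\delta'$. The result is (14) for $|b_1|$ with parameters $6\varepsilon$ and $\delta$. $\square$

*Proof of Proposition 6.* Squares of residuals are controlled, with $W=0$. Hence every $v\in Z$ has spectrum in $\{|k|\le K\}$ and satisfies $r_\psi(v)=0$ for all $\psi\in\mathcal T_0$.

Suppose that all elements of $Z$ have spectrum in $\{|k|\le K'\}$, and let $\psi\in\mathcal T_0$ have spectrum outside this disc. Since $U_0$ depends only on $z$, both $\xi_\psi$ and $\lambda_\psi$ vanish on $Z$. By Lemmas 7 and 8, $|b_\psi|$ is controlled, so it also vanishes on $Z$. Lemma 5 then allows us to replace $K'$ by $K'/2$.

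By iteration, elements of $Z$ have spectrum in $\{0\}$, so they are polynomials in $x$. The only polynomials in $L^2(\rho)$ are constants. Thus $Z$ consists of $x$-independent fields, and Lemma 7 completes the proof. $\square$

### 4.2 Averaging the residuals

**Lemma 9.** *Let $h<\infty$, let $\phi$ be admissible, and suppose that $K^{3/2}\ge2\|\phi\|$. For every residual $\ell$ and every divergence-free $v\in H_0^1(\mathbb X\times(0,h))$,*

$$
\int_{\mathbb X}\ell(\tau_xv)^2\,dx\le C\,Q_\phi(v-\langle v\rangle_{\mathbb X}).
$$

*The constant depends only on $K$ and on the test field $\psi$ defining $\ell$.*

*Proof.* We apply Plancherel's theorem, noting that $k=0$ does not contribute. If $\ell=r_\psi$, the transform of $x\mapsto\ell(\tau_xv)$ is the polarized form $Q_{\phi,k}(\hat v(k),\hat\psi(k))$. By Cauchy–Schwarz, its squared modulus is at most $Q_{\phi,k}(\hat v(k))\,Q_{\phi,k}(\hat\psi(k))$. The last factor is bounded by (2).

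If $\ell=\xi_\psi$, only wavevectors with $|k|>K$ contribute. For these, (2) gives $\|\hat v(k)\|_k^2\le2Q_{\phi,k}(\hat v(k))$. $\square$

### 4.3 Exploiting the linearized dynamics

If $W_0$ is a quadratic form in finitely many $\xi_\psi$, let $\dot W_0^{\rm lin}$ denote its derivative with the terms $b_\psi$ omitted.

**Proposition 10.** *Let $h=1$ and $U_0\in H^1(0,1)$, and suppose that $\phi=U_0'$ is admissible. There are a constant $C$ and a quadratic form $W_0$ in finitely many $\xi_\psi$, with $\psi\in\mathcal T_0$, such that*

$$
\int_{\mathbb X}\dot W_0^{\rm lin}(\tau_xv)\,dx\le CQ_\phi(v)-\|\nabla v\|_2^2
$$

*for every $\mathbb X$ and every divergence-free $v\in H_0^1$.*

*Proof.* We first work at a fixed $k\ne0$. Call the smooth compactly supported elements of $H_k$ *test profiles*. Their $L^2$-orthogonal complement consists of the gradients $(ikp,p')$, so they separate points of $H_k$. For a test profile $\psi$, the linearized derivative of $(g,\psi)=\int g\cdot\bar\psi$ is

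$$
\lambda_\psi(g)=-\int_0^1\Big[g'\cdot\bar\psi'+\big(|k|^2g+ik_1U_0g+\phi g_3e_1\big)\cdot\bar\psi\Big]dz.
$$

Let $\mathcal C\subset H_k^*$ consist of the functionals $\ell$ with the following property: for every $\varepsilon>0$, there are a constant $C$ and a Hermitian form $P$ in finitely many $(g,\psi)$ such that

$$
|\ell(g)|^2+\dot P^{\rm lin}(g)\le CQ_{\phi,k}(g)+\varepsilon\|g\|_k^2\qquad\forall g\in H_k.
$$

This is a linear subspace. The nonnegative form $Q_{\phi,k}$ is a compact perturbation of $\|\cdot\|_k^2$. It thus has a finite-dimensional kernel and is coercive on a complement, so $\mathcal C$ contains the annihilator of this kernel. It follows that $\mathcal C$ is the annihilator of some subspace $Y\subset\ker Q_{\phi,k}$. We claim that $Y=\{0\}$.

If $(\cdot,\psi)\in\mathcal C$, then $\lambda_\psi\in\mathcal C$. To see this, approximate $\lambda_\psi$ in $H_k^*$ by $(\cdot,\psi')$ and set $P=-\operatorname{Re}\big[(g,\psi)\overline{(g,\psi')}\big]$. Young's inequality gives

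$$
|\lambda_\psi(g)|^2+\dot P^{\rm lin}(g)\le\varepsilon\|g\|_k^2+C|(g,\psi)|^2,
$$

and the last term is handled by the assumption.

For $g\in Y$, therefore, $\lambda_\psi(g)$ vanishes whenever $\psi$ is $L^2$-orthogonal to $Y$. Hence $\lambda_\psi(g)=(Ag,\psi)$ for a linear map $A:Y\to Y$. Suppose that $Ag=\mu g$ with $g\ne0$. Combining this with $Q_{\phi,k}(g,\psi)=0$, we find $p\in H^1$ such that

$$
(\mu+ik_1U_0)g+\tfrac12\phi\,(g_3,0,-g_1)+(ikp,p')=0. \tag{17}
$$

Multiplying by $\bar g$ and taking real parts gives

$$
(\operatorname{Re}\mu)|g|^2+\operatorname{Re}(p\bar g_3)'=0.
$$

Integration shows that $\mu=i\omega$ with $\omega$ real, and then $\operatorname{Re}(p\bar g_3)=0$ everywhere. Next, multiply the first component of (17) by $\bar g_3$ and take imaginary parts. This gives a relation of the type found by Eliassen and Palm (1961):

$$
(\omega+k_1U_0)\operatorname{Re}(g_1\bar g_3)=-k_1\operatorname{Re}(p\bar g_3)=0.
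$$

If $(\omega,k_1)\ne(0,0)$, it follows that $\phi\operatorname{Re}(g_1\bar g_3)=0$ almost everywhere, because $U_0'$ vanishes almost everywhere on a level set of $U_0$. If $\omega=k_1=0$, the first component of (17) reads $\phi g_3=0$. In both cases $0=Q_{\phi,k}(g)=\|g\|_k^2$, a contradiction. This proves the claim.

Thus $\mathcal C=H_k^*$. Since $\|g\|_k^2\le CQ_{\phi,k}(g)+\sum_j|\ell_j(g)|^2$ for finitely many functionals $\ell_j$, there is a form $P$ such that

$$
\dot P^{\rm lin}\le CQ_{\phi,k}-2\|\cdot\|_k^2.
$$

It remains to vary the wavevector. For $k'$ near $k$, identify $H_k$ with $H_{k'}$ by multiplying the horizontal components by an invertible real matrix $M(k')$. We choose $M$ smooth, with $M(k)=I$ and $M(k')^{\mathsf T}k'=k$, and transport the test profiles in the same way. All the forms above then depend continuously on $k'$ in norm. The last inequality therefore persists near $k$, with $1$ in place of $2$.

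Outside a compact annulus we have $Q_{\phi,k}\ge\frac12\|\cdot\|_k^2$. This follows from (2) for large $k$, and from $\|g_3'\|\le|k|\|g\|$ for small $k$. Cover the annulus by finitely many of the above neighbourhoods. Choose subordinate smooth functions $\chi_a$ such that $\sum\chi_a^2\le1$, with equality on the annulus. The corresponding forms satisfy

$$
\sum_a\chi_a(k)^2\,\dot P_a^{\rm lin}\le(C+2)Q_{\phi,k}-\|\cdot\|_k^2
$$

for all $k\neq0$. The same inequality is immediate for the horizontal mean.

Multiply each transported test profile by $\chi_a(k)$ and take the inverse Fourier transform. The real and imaginary parts of the resulting fields lie in $\mathcal T_0$. Define $W_0$ by evaluating $\sum_aP_a$ on the pairings of $v$ with these fields. Plancherel's theorem gives the result. $\square$

## 5. Proofs of the main results

### 5.1 Proof of Theorem 1

Take $h=1$, $U_0=R_EU$, $\phi=U_0'$ and $K=(2\|\phi\|)^{2/3}$. Let $W_0$ be given by Proposition 10, with arguments $\xi=(\xi_1,\ldots,\xi_N)$. Multiply it by a smooth compactly supported function of $\xi$ that equals one near zero. This gives a corrector $W_1$ with

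$$
|\dot W_1-\dot W_0^{\rm lin}|\le f:=C\sum_{j\le N}\big(\xi_j^2+\lambda_j^2+|b_j|\big).
$$

When $\|v\|_\rho$ is small, the cutoff is inactive and the difference is at most $C\|v\|_\rho^3$. For sufficiently small $\delta$, therefore,

$$
\dot W_1\le\dot W_0^{\rm lin}+\tfrac14\|v\|_\rho^2+\mathbf 1_{\{\|v\|_\rho\ge\delta\}}f.
$$

The observable $f$ vanishes on $x$-independent fields, because its test fields lie in $\mathcal T_0$. Proposition 6 provides a corrector $W_2$ satisfying (14) with this $\delta$ and with $\varepsilon=\frac14$. Put $W=W_1+W_2$. By (11), Lemma 9 and Proposition 10,

$$
\int_{\mathbb X}\dot W(\tau_xv)\,dx\le C_1Q_\phi(v)-\tfrac12\|\nabla v\|_2^2. \tag{18}
$$

We also have $\int_{\mathbb X}|W(\tau_xv)|\,dx\le C_2\|v\|_2^2$. Neither constant depends on $\mathbb X$.

Let $\gamma=\min\{1/C_1,\,1/(4C_2)\}$ and define

$$
\mathcal V(v)=\tfrac12\|v\|_2^2+\gamma\int_{\mathbb X}W(\tau_xv)\,dx,
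$$

so that $\frac14\|v\|_2^2\le\mathcal V\le\frac34\|v\|_2^2$. Changing the Reynolds number from $R_E$ to $R$ changes both the energy form and the left side of (18) by at most $C|R-R_E|\,\|\nabla v\|_2^2$. By (4) and (18), there is $\varepsilon_0>0$, independent of $\mathbb X$, such that

$$
\mathcal V(v(t))+\frac\gamma4\int_s^t\|\nabla v\|_2^2\,dt'\le\mathcal V(v(s))
$$

whenever $|R-R_E|\le\varepsilon_0$, for the same $s$ and $t$ as in (4). Since $\|\nabla v\|_2^2\ge\pi^2\|v\|_2^2\ge\mathcal V$, both estimates of the theorem follow in this range.

For $R\le R_E-\varepsilon_0$, they follow from (4) and $Q_{RU'}\ge(1-R/R_E)\|\nabla v\|_2^2$. We may take $R_*=R_E+\varepsilon_0$. $\square$

### 5.2 Proof of Theorem 2

We use the units of §2.2, and let $R_*$ be given by Theorem 1 for Couette flow. We first show that nearly optimal background profiles are bounded uniformly in $R$. The test fields are a simple version of the nested rolls of Busse (1970).

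**Lemma 11.** *There are $c,C>0$ such that $c\le\beta(R)\le C$ for all $R\ge R_*$. For these $R$, every competitor in (8) whose value is at most $\beta(R)+1$ satisfies $m+\|\phi\|\le C$.*

*Proof.* Let $d=\min(1,R/2)$. Take $\phi=1/d$ within distance $d$ of the walls and $\phi=0$ elsewhere. This profile is admissible by the Poincaré inequality and has $m=2$, so $\beta(R)\le1/(2d)$.

We claim that there are $\mu<1$ and $C_0$, independent of $R\ge R_*$, such that every competitor satisfies

$$
m\le\mu+C_0\|\tilde\phi\|. \tag{19}
$$

Given $L\le R/4$, take a dyadic family $\chi_j\in C_c^\infty(0,R)$ such that $s=\sum\chi_j^2$ is at most one and equals one on $[L,R-L]$. We can arrange that $\chi_j$ has support of length $O(d_j)$ and $i$-th derivative $O(d_j^{-i})$ for $i\le2$, where $\sum d_j^{-1}=O(1/L)$.

Testing admissibility with (5) gives $\int\phi\chi_j^2\le C/d_j$. Hence $\int\phi s\le C'/L$, and

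$$
m=\int\phi s+\int\phi(1-s)\le\frac{C'}L+\frac{2L}Rm+\sqrt{2L}\,\|\tilde\phi\|.
$$

With $L=4C'$, this proves (19) with $\mu=\frac12$ for $R\ge16C'$.

For the remaining bounded range of $R$, fix $R_1\in(R_E,R_*)$. By the definition of $R_E$, there is a profile $g\in H_k$ on $(0,1)$, for some $k$, such that $s_0=-\operatorname{Re}(g_1\bar g_3)$ has integral one and $\|g\|_k^2<R_1$. Testing with $g(z/R)$ at the wavevector $k/R$ gives

$$
m\le R_1/R+\sqrt R\,\|s_0\|_{L^2(0,1)}\|\tilde\phi\|.
$$

This completes the proof of (19). It follows that

$$
\frac{\|\tilde\phi\|^2}{4(m-1)}\ge\frac{(m-\mu)^2}{4C_0^2(m-1)}
\ge\frac1{C_0^2}\max\Big\{1-\mu,\ \frac{m-1}4\Big\}.
$$

Thus $\beta$ is bounded below, and $m$ and $\|\tilde\phi\|$ are bounded for nearly optimal competitors. Finally, $\|\phi\|^2=\|\tilde\phi\|^2+m^2/R$. $\square$

Suppose now that Theorem 2 is false. Then there are Reynolds numbers $R_n$, compact domains $\mathbb X_n$ and solutions $v_n$ with

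$$
D_n:=D(v_n)>(1-1/n)\,\beta(R_n),\qquad n\ge2.
$$

In particular $D_n>0$, so $R_n>R_*$ by Theorem 1. By (8) and Lemma 11, the numbers $D_n$ lie between two positive constants.

For each $n$, choose averaging times $T\to\infty$ that realize the limit superior defining $D_n$. Let $\langle\cdot\rangle$ denote the limit of time averages along a free ultrafilter on this sequence. Inequality (7) gives $\|v_n(T)\|_2^2=O(T)$ for fixed $n$. Hence the left side of (6) has zero time average. So does the derivative of any horizontally averaged corrector, since correctors grow at most linearly.

Choose competitors $\phi_n$ within $1/n$ of the infimum in (8). By (7) and Lemma 11, they are bounded in $L^2$ and

$$
\big\langle Q_{\phi_n}(v_n-\langle v_n\rangle_{\mathbb X_n})\big\rangle
\le(m_n-1)\big(\beta(R_n)+1/n-D_n\big)\longrightarrow0. \tag{20}
$$

*Step 1: a common channel.* Pass to a subsequence with $R_n\to h\in[R_*,\infty]$, and let $u_n$ be the total velocities.

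If $h=\infty$, extend $u_n$ by $e_1$ and $\phi_n$ by zero for $z>R_n$. Any given finite set of test fields is supported in $z<R_n$ once $n$ is large.

If $h<\infty$, put $a_n=R_n/h$. Replace $u_n$ by $a_nu_n(a_nx,a_nz,a_n^2t)$ and $\phi_n$ by $a_n^2\phi_n(a_nz)$. This preserves the equations and admissibility, and changes all quantities below by factors tending to one.

In both cases $u_n(t)\in\mathcal H$ for almost every $t$, and $u_n$ evolves as in §4.1 with $U_0=0$. We may assume that $\phi_n\rightharpoonup\phi$ in $L^2(0,h)$. Fix $K$ with $K^{3/2}\ge2\sup_n\|\phi_n\|$.

*Step 2: the residuals vanish on average.* Let $\ell$ be a residual for $\phi$, and let $\ell_n$ be the residual for $\phi_n$ with the same test field $\psi$. The map

$$
v\mapsto\int_{\mathbb R^2}(v_1\psi_3+v_3\psi_1)\,dx
$$

sends bounded subsets of $\mathcal H$ to bounded sets of $H^1$ functions of $z$ with a fixed compact support. It is therefore compact into $L^2(0,h)$, and $\ell_n\to\ell$ in $\mathcal H^*$. Residuals annihilate $x$-independent fields, so they take the same values on $u_n$ and $v_n$. Lemma 9, (11) and (20) now give

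$$
\Big\langle\int_{\mathbb X_n}\ell(\tau_xu_n)^2\,dx\Big\rangle\longrightarrow0. \tag{21}
$$

*Step 3: the momentum flux near the wall vanishes.* Fix a finite $L\le h$. The observable

$$
f(v)=\int_{[0,1]^2}\int_0^Lv_3^2\,dz\,dx\le C_L\|v\|_\rho^2
$$

vanishes on $x$-independent fields, by incompressibility and the boundary condition. By Proposition 6, it satisfies (14). Evaluate that inequality at $\tau_xu_n(t)$ and average in $x$ and $t$. The corrector drops out, and (21) gives

$$
\limsup_{n\to\infty}\Big\langle\int_{\mathbb X_n}\int_0^Lv_{n,3}^2\Big\rangle\le C_L\delta^2+C\varepsilon.
$$

Since $\varepsilon$ and $\delta$ are arbitrary, the left side is zero. The corresponding averages of $v_{n,1}^2$ are bounded by the Poincaré inequality. Therefore

$$
\Big\langle\int_{\mathbb X_n}\int_0^L|v_{n,1}v_{n,3}|\Big\rangle\longrightarrow0. \tag{22}
$$

*Step 4: contradiction.* The energy inequality gives

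$$
D_n\le-\frac1{R_n}\Big\langle\int_{\mathbb X_n}\int_0^{R_n}v_{n,1}v_{n,3}\Big\rangle.
$$

If $h<\infty$, then (22) with $L=h$ shows that $D_n\to0$.

If $h=\infty$, apply (6) with $\zeta'=L^{-1}\mathbf 1_{(0,L)}-R_n^{-1}$. Since $\int_0^{R_n}\partial_zv_{n,1}\,dz=0$, the last inequality becomes

$$
D_n\le\frac1L\Big\langle\int_{\mathbb X_n}\int_0^L\big(\partial_zv_{n,1}-v_{n,1}v_{n,3}\big)\Big\rangle
\le\sqrt{D_n/L}+o(1).
$$

Hence $\limsup D_n\le1/L$ for every $L$, and again $D_n\to0$. Both cases contradict the positive lower bound on $D_n$. $\square$

## 6. Examples

We close by stating what the theorems give for two classical flows. The numerical values are taken from the literature and play no role in the proofs.

### 6.1 Plane Couette flow

For $U(z)=z$, the Reynolds number $R$ is based on the gap and on the relative speed of the walls, and $R_E\approx82.65$ (Joseph, 1966; Busse, 1972). By Theorem 1, the infimum over all horizontal periods of the global stability threshold is strictly larger than $R_E$.

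Plasting and Kerswell (2003) found numerically that $1/R+\beta(R)$ approaches $0.008553$ at large $R$. By Theorem 2 and Lemma 11, for all sufficiently large $R$ the dissipation coefficient of every periodic Leray–Hopf solution lies below $1/R+\beta(R)$ by at least a fixed positive amount.

### 6.2 Plane Poiseuille flow

For $U(z)=8z(1-z)$, driven by a fixed pressure gradient, $R$ is based on the centreline speed and the half-gap, and $R_E\approx49.6$ (Joseph and Carmi, 1969). Theorem 1 gives global exponential stability on a strictly larger interval of Reynolds numbers, simultaneously for all periodic channels and for finite-energy perturbations in the infinite channel.
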